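# A note on the weak convergence of the multiple-set split feasibility algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masad and Reich proved that if a multiple-set split convex feasibility problem in real Hilbert spaces has a solution, then the projected gradient algorithm with step size in $(0,2/L)$ converges weakly to a solution. We give a short proof of this theorem from completeness and the basic inequality for nearest point projections. It uses no averaged mappings, no weak compactness and no subsequences.

*Mathematics Subject Classification.* 47J25, 47N10, 90C25.

*Key words and phrases.* Closed convex hull, Fejér monotonicity, nearest point projection, split feasibility problem, weak convergence.

---

Throughout this note, $H_1$ and $H_2$ are real Hilbert spaces, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ stand for the inner product and the norm of either one. We are given nonempty closed convex sets $\Omega,C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, together with bounded linear operators $T_1,\dots,T_r:H_1\to H_2$. The *multiple-set split convex feasibility problem* (MSCFP) asks for a point of the set

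$$Z:=\{x\in\Omega \;:\; x\in C_i \text{ for } 1\le i\le p,\ \ T_jx\in Q_j \text{ for } 1\le j\le r\}. \tag{1}$$

Censor, Elfving, Kopf and Bortfeld [5] introduced this problem in Euclidean spaces, with a single matrix in place of the operators $T_j$. Hilbert space versions were studied by Xu [13] and, in the form (1), by Masad and Reich [11].

To describe the algorithm, fix positive weights $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_r$, and write $P_K$ for the nearest point projection onto a nonempty closed convex set $K$. The two kinds of constraints can be treated alike. We therefore list the triples $(\alpha_i,I,C_i)$ and $(\beta_j,T_j,Q_j)$, where $I$ is the identity of $H_1$, as $(\gamma_k,A_k,K_k)$, $1\le k\le p+r$. Put

$$f(x):=\frac12\sum_k\gamma_k\,|A_kx-P_{K_k}A_kx|^2,\qquad Gx:=\sum_k\gamma_k\,A_k^*(A_kx-P_{K_k}A_kx), \tag{2}$$

$$L:=\sum_{i=1}^p\alpha_i+\sum_{j=1}^r\beta_j\|T_j\|^2. \tag{3}$$

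These are the functional, the gradient and the constant of [11], although we shall not need to know that $G=\nabla f$. The distance to a convex set is a nonnegative, convex and continuous function, so $f$ is convex and continuous. Since the weights are positive, $Z=\{x\in\Omega: f(x)=0\}$.

The following result is Theorem 1 of [11].

**Theorem 1.** *Assume that $Z\neq\emptyset$. Let $x_0\in H_1$ and $0<s<2/L$, and set*

$$x_{n+1}:=P_\Omega(x_n-sGx_n),\qquad n\ge0. \tag{4}$$

*Then $(x_n)$ converges weakly to a point of $Z$.*

The proof in [11] rests on the Baillon–Haddad theorem and on the theory of averaged and strongly nonexpansive mappings. The simplest earlier route known to us is the direct one taken by López, Martín-Márquez, Wang and Xu [10] for the split feasibility problem with adaptive steps; see [4] for a survey and for extensions. It starts with a Fejér-type inequality and then argues with weak cluster points:

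- they exist, by weak sequential compactness;
- they belong to $Z$, because $\Omega$ is weakly closed and $f$ is weakly lower semicontinuous;
- they all coincide, and hence the whole sequence converges, by the lemma of Opial and Browder [12, 3] (see [1] for its history).

We keep the Fejér-type inequality, which is not new, but dispense with cluster points. Instead, we project onto the closed convex hulls of the tails of $(x_n)$. These projections converge in norm, and the inequality that characterizes them yields the weak convergence of the whole sequence directly.

The only result we quote is the projection theorem: if $K$ is a nonempty closed convex subset of a real Hilbert space $H$, then $P_Kx$ exists for each $x\in H$, and

$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad\text{for all } y\in K. \tag{5}$$

Expanding the square $|x-y|^2$ turns (5) into

$$|y-P_Kx|^2\le|x-y|^2-|x-P_Kx|^2\qquad\text{for all } y\in K. \tag{6}$$

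Two lemmata are needed.

**Lemma 2.** *For all $x\in H_1$, $z\in Z$ and $s>0$,*

$$|P_\Omega(x-sGx)-z|^2\le|x-z|^2-2s(2-sL)f(x). \tag{7}$$

*Proof.* Put $u_k:=A_kx-P_{K_k}A_kx$. Since $A_kz\in K_k$, inequality (5) gives $\langle u_k,A_kx-A_kz\rangle\ge|u_k|^2$. Summing with the weights $\gamma_k$, we get $\langle Gx,x-z\rangle\ge2f(x)$. By the Cauchy–Schwarz inequality,

$$|Gx|^2\le\Big(\sum_k\gamma_k\|A_k\|\,|u_k|\Big)^2\le2Lf(x).$$

As $z\in\Omega$, it follows from (6) that

$$|P_\Omega(x-sGx)-z|^2\le|x-sGx-z|^2\le|x-z|^2-4sf(x)+2s^2Lf(x).\qquad\square$$

**Lemma 3.** *Let $(x_n)_{n\ge1}$ be a bounded sequence in a real Hilbert space $H$. Let $D_n$ be the closed convex hull of $\{x_m:m\ge n\}$, and let $D:=\bigcap_{n\ge1}D_n$.*

(i) *If $\varphi:H\to\mathbb R$ is convex and continuous, and $\varphi(x_n)\to c$, then $\varphi\le c$ on $D$.*

(ii) *The set $D$ is nonempty. If $D=\{x^*\}$, then $(x_n)$ converges weakly to $x^*$.*

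*Proof.* (i) For each $\varepsilon>0$, the closed convex set $\{\varphi\le c+\varepsilon\}$ contains a tail of the sequence, and hence contains $D$.

(ii) Fix $w\in H$ and put $w_n:=P_{D_n}w$. If $n\ge m$, then $w_n\in D_m$, so by (6),

$$|w_n-w_m|^2\le|w-w_n|^2-|w-w_m|^2.$$

Thus the numbers $|w-w_n|$ are nondecreasing. They are also bounded, because $|w-w_n|\le|w-x_n|$. The same inequality now shows that $(w_n)$ is a Cauchy sequence. Its limit lies in every $D_m$, so $D\ne\emptyset$.

If $D=\{x^*\}$, then $w_n\to x^*$ in norm, whatever $w$ is. Since $x_n\in D_n$, (5) gives $\langle w-w_n,x_n-w_n\rangle\le0$. As $(x_n)$ is bounded, we obtain

$$\limsup_{n\to\infty}\,\langle w-x^*,x_n-x^*\rangle\le0.$$

Taking $w=x^*\pm v$, we see that $\langle v,x_n-x^*\rangle\to0$ for every $v\in H$. $\square$

*Proof of Theorem 1.* Let $z\in Z$. Since $s(2-sL)>0$, Lemma 2 shows that $|x_n-z|$ is nonincreasing, and hence convergent, and that $f(x_n)\to0$. In particular, $(x_n)$ is bounded. Let $D$ be as in Lemma 3. Then $D\subset\Omega$, because $x_n\in\Omega$ for $n\ge1$, and $f=0$ on $D$ by Lemma 3(i). Hence $D\subset Z$.

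Now let $u,v\in D$. The function $\varphi(x):=|x-u|^2-|x-v|^2$ is affine and continuous, and $\varphi(x_n)$ has a limit $c$ because $u,v\in Z$. Interchanging $u$ and $v$ if necessary, we may assume that $c\le0$. By Lemma 3(i),

$$|u-v|^2=\varphi(v)\le c\le0,$$

so $u=v$. By Lemma 3(ii), $D$ consists of exactly one point $x^*\in Z$, and $(x_n)$ converges weakly to $x^*$. $\square$

The simplification lies in what has to be proved. If weak compactness, weak lower semicontinuity and the Opial–Browder lemma are all quoted, the earlier direct proof takes a few lines fewer to write. Once their proofs are included, it requires a construction of weakly convergent subsequences (usually a diagonal argument and the Riesz representation theorem), a proof that closed convex sets are weakly closed, and a passage from subsequences back to the whole sequence. Lemma 3 replaces all three. Of the Opial–Browder argument, only the comparison of two squared distances remains.

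The individual ingredients have a history. For complex sequences, $D$ is Knopp's core [8]. Lau and Takahashi [9] used the corresponding set for orbits of nonexpansive semigroups and showed that it contains at most one common fixed point. The Cauchy argument in Lemma 3 is the classical proof that a decreasing sequence of nonempty bounded closed convex subsets of a Hilbert space has a common point (cf. [7]). Weak compactness has also been removed, by other means, from proofs of the strong convergence theorems of Browder and Wittmann; see [6] and the work of Kohlenbach cited there. Our contribution is to combine these elementary facts into a proof of Theorem 1 that needs nothing beyond (5) and completeness.

The proof also identifies the weak limit: for every $w\in H_1$, it is the norm limit of $P_{D_n}w$. The iterates themselves need not converge in norm, as was pointed out in [11] on the basis of [2, Theorem 5.1].

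Finally, since the sequence is never treated as the orbit of a single mapping, the proof is unchanged if $s$ is replaced in (4) by steps $s_n\in[a,b]\subset(0,2/L)$, an extension already known from [14]. The hypothesis $Z\ne\emptyset$ is used in Lemma 2, so our argument does not address the inconsistent problems discussed in the closing remarks of [11].
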